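# One Bit of Context Can Force a Superpolynomial Learning Plateau, Assuming Low-Noise LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers learn a classification rule more slowly when its labels are renamed in every prompt. We show that this learning plateau can be a property of the data, which no efficient architecture or optimizer can remove. We construct a task with deterministic binary labels that is learned exactly from $N$ labeled examples in polynomial time. Now let a coin decide, once per prompt, whether the two labels are swapped. Assume that learning parity with noise (LPN) at noise rate $n^{-3/4}$ is quasi-polynomially hard. Then every training procedure stays at chance for time $N^{\Omega((\log N)^{1/3})}$, even with prompts of $N^{1-\varepsilon}$ examples. For fixed numbers of classes and hidden factors, such a task exists for every prior over factors and label permutations that is not a point mass. On these tasks, supervising the factor values ends the plateau, while supervising the hidden factor or mixing in fixed-label prompts does not. For algorithms that use a group generically, we also determine the worst-case plateau of binary tasks up to constants in the exponent.

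## 1 Introduction

This paper concerns the cost of acquiring in-context learning. Training often passes through a *learning plateau*, a long period in which accuracy does not improve. Fu et al. (2024) studied it on a task where each prompt selects a hidden factor of the inputs and a random map from factor values to labels. With a fixed map, learning was quick. With more possible maps, the plateau grew. They asked whether it could be removed without enlarging the model.

Experiments cannot tell whether such a plateau reflects a weakness of the training method or an obstacle in the problem. *We ask whether a task that is easy to learn with supervision must also be easy to learn in context, once its labels are renamed in each prompt.*

**The smallest possible context.** Take two classes and two label maps. A model that knows the classes needs only one context example to identify the map. Each training prompt reveals exactly which inputs share a class and withholds a single bit. It is natural to expect that this bit costs at most a polynomial factor.

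**Key result.** Under a low-noise LPN assumption, that expectation is false. We construct noiseless tasks that are easy with fixed labels, but whose relabeled prompts are computationally indistinguishable from noise. Fu et al. call the model's knowledge of factor values its *weights component*. On our tasks, efficiently learned features have essentially the same mean in every class.

**Which remedies work.** Fu et al. shortened their plateau by a fixed-label warm-up, by mixed training, and by an extra loss on the factor values. An extra loss on the hidden factor helped little. On our tasks we determine the outcome of each intervention for all polynomial-time procedures.

**Contributions.** The numbers of factors and classes are fixed throughout.

**a)** Under LPN at noise rate $n^{-3/4}$, we separate in-context learning from supervised learning for every prior of positive entropy (Theorem 4.2). Polynomial hardness suffices for prompts of fixed length. Quasi-polynomial hardness covers length $N^{1-\varepsilon}$, where $N$ examples suffice with supervision.

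**b)** Under the latter assumption, we prove that the weights component fails in the sense above, and we classify the remedies on our tasks (Corollary 4.3 and Theorem 5.1).

**c)** For binary tasks with one factor, guessing the label maps costs $2^{O(H_\infty N/L)}$ times a polynomial. Here $L$ is the context length and $H_\infty$ is the min-entropy of the map. In the generic group model, this exponent is optimal up to a constant (Theorem 5.2).

## 2 Related works

**Explaining plateaus.** Abrupt gains in in-context learning have been linked to induction heads (Olsson et al., 2022; Reddy, 2024) and to task diversity (Kim et al., 2024; Kwon et al., 2026). Abbe et al. (2023) prove that a curriculum helps noisy gradient descent on parities. These works concern particular models or training methods. Our lower bound covers every efficient procedure.

**Learning from small groups of examples.** Kong et al. (2020) learn mixtures of linear regressions from small batches. Bairaktari et al. (2023) give conditional sample-size gaps for multitask learning with shared features. Bao et al. (2022) show that accurate same/different predictions determine a binary classifier up to a swap. Our two-example case shows that, under LPN, this statistical equivalence has no general computational counterpart. We know of no earlier superpolynomial separation caused by one label swap per prompt.

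**Cryptographic tools.** LPN was proposed as a hardness assumption by Blum et al. (1993). Low-noise versions are used by Alekhnovich (2003) and Brakerski et al. (2020). It has separated other pairs of learning problems (Golowich et al., 2024a; Karchmer, 2024).

We borrow four ideas. The supervised learner is the linearization algorithm of Arora and Ge (2011). Taking affine combinations of LPN samples to create dependent noise comes from Golowich et al. (2024b). Our encoding of a hidden value resembles that of Sander et al. (1999). Theorem 5.2 uses interpolation in the exponent, as in Bishop et al. (2018).

Golowich et al. (2024b) is the closest work technically, and treats weakly dependent noise. Our noise is so strongly dependent that linearization breaks each component of the mixture. Lemmas B.1 and B.2, the main new step, show that the mixture is nevertheless hard.

## 3 Task Design

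### 3.1 Dataset Construction

**Notations.** An input $x$ has $F\ge1$ independent factor values $v^{(1)},\dots,v^{(F)}$, each uniform in $[q]$, where $q\ge2$. A *prior* is a distribution over pairs $(e,m)$, with $e\in[F]$ the hidden factor and $m$ a permutation of $[q]$. A prompt draws $(e,m)$ once and contains $L+1$ independent examples $(x,m(v^{(e)}))$, with $L\ge1$. At test time, the last label must be predicted.

Following Fu et al., $D_{\rm rnd}$ has independent uniform $e$ and $m$, while $D_{\rm fix}$ has uniform $e$ and one known map.

**Definition 3.1.** The *anchor* of a prompt is $\xi=(e,m(1))$. A prior is *uncertain* if its anchor is not constant.

Every prior other than a point mass is uncertain after renaming the classes. The numbers $F,q$ and all priors are fixed as $n\to\infty$.

The secret is a uniform vector $\sigma\in\mathbb F_2^n$. A *system* is a matrix–vector pair $(A,b)$ over $\mathbb F_2$, and its *residual* is $b+A\sigma$. A random system with residual $r$ is $(A,A\sigma+r)$, with $A$ uniform and independent of everything else. For an integer $K\ge1$ and a number $\gamma\in(0,1]$, set

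$$
\eta=n^{-3/4},\quad D=40K,\quad k=DK,\quad \beta=n^{-41K},\quad R=2\cdot4^D(n+1)^D,\quad N=2qR/\gamma .
$$

**Definition 3.2.** The input $x$ consists of independent *views* of its $F$ factor values. A view of $v$ has a body and, independently with probability $\gamma$, a hint.

- The **body** consists of $n$ independent arrays. Each array has $q$ rows of $2^k$ cells, and each cell holds a random system of $k$ equations. To generate the residuals, give one uniform cell in row $v$ the residual $0$. Give all other cells independent uniform nonzero residuals. Then flip every residual bit independently with probability $\eta$.
- The **hint** is a random system of $D$ equations. If $v\ne1$, its residual is uniform. If $v=1$, the residual $r$ has probability proportional to $\beta^{\mathbf 1[r=0]}$.

An array with exactly one zero-residual cell votes for that cell's row. We condition the body on a strict majority of its arrays voting for $v$.

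Thus every factor value is a deterministic function of $x$ and $\sigma$. We use two parameter regimes.

- **Short prompts:** $L$ is fixed, $K=F(L+1)$ and $\gamma=1$. Then $N$ is polynomial in $n$.
- **Long prompts:** $\varepsilon\in(0,1)$ is fixed, $K=\lfloor\sqrt{\log_2n}/50\rfloor$, $\gamma=R^{-\lceil2/\varepsilon\rceil}$, and $L\le N^{1-\varepsilon}$. Then $\log N=\Theta(K\log n)=\Theta(K^3)$.

In both regimes, $2^k\le n^{1/62}$ and an input has at most $n^3$ bits, for large $n$.

### 3.2 Analysis

**Proposition 3.3.** Suppose each of $N$ independent inputs is given with the value of one specified factor. An algorithm running in time $\mathrm{poly}(N)$ recovers $\sigma$ with probability $1-o(1)$.

Given $\sigma$, the Bayes-optimal in-context predictor for any prior is computable in polynomial time. Its accuracy is at least $1-Fq!(1-1/q)^L$, and equals $1$ when $F=1$ and $q=2$.

The proof is in Appendix A.

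### 3.3 Evaluation framework

A *training procedure of size $T$* is a randomized Boolean circuit with at most $T$ gates. It may read up to $T$ training prompts from each prior in a fixed finite list. It then predicts the last label of a fresh test prompt. This includes any architecture, loss, optimizer or curriculum whose training and inference fit within that budget. Accuracy is averaged over the secret, the data and the procedure's coins.

An LPN sample is $(\alpha,\langle\alpha,\sigma\rangle+h)$, with $\alpha$ uniform and $h\sim\mathrm{Ber}(\eta)$. We call LPN *$t$-hard* if, for all large $n$, no circuit of size $t(n)$ distinguishes $t(n)$ samples from uniform bits with advantage greater than $1/t(n)$.

**Assumption 3.4.** LPN at noise rate $n^{-3/4}$ is $n^{C\log n}$-hard for every constant $C$.

The best attacks that we know take time $\exp(n^{1/4-o(1)})$.

## 4 Learning plateaus and the weights component

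### 4.1 Generating prompts without the secret

A *noise prompt* has the same format as a prompt, with each hint present independently with probability $\gamma$. All of its systems and labels are independent and uniform.

**Theorem 4.1.** In either regime, fix an uncertain prior and let $n$ be large. There is a randomized circuit of size $\mathrm{poly}(n,L)$, independent of $\sigma$, that turns equations into a prompt with the following guarantees.

1. On LPN samples with secret $\sigma$, its output is within total variation distance $\delta$ of a prompt with secret $\sigma$.
2. On uniform equations, its output is within distance $\delta$ of a noise prompt.

Here $\delta=e^{-n/9}$ for short prompts and $\delta=2N^{-\varepsilon K/2}$ for long prompts.

This theorem is unconditional. It is proved in Appendix B.

### 4.2 Length of the plateau

**Theorem 4.2.** Suppose all training priors and the test prior are uncertain. In each case below, for large $n$, every training procedure of size $T$ has accuracy at most $1/q+1/T$.

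1. **Long prompts.** Assumption 3.4 holds and $T=N^{\varepsilon K/5}=N^{\Omega((\log N)^{1/3})}$.
2. **Short prompts.** LPN is $t$-hard, $n^{C_0}\le t\le2^{\sqrt n}$, and $T=\sqrt t$. The constant $C_0$ depends only on $F,q,L$ and the priors.

In the second case, polynomial hardness of LPN rules out every polynomial-size procedure. Hardness $2^{n^{\Omega(1)}}$ gives a plateau of length $2^{N^{\Omega(1)}}$.

The case $F=1$, $q=2$ is the one-bit separation. If also $L=1$, a prompt from $D_{\rm rnd}$ is equivalent to two inputs with a same/different label.

### 4.3 Failure of the weights component

**Corollary 4.3.** Under Assumption 3.4, in either regime, let a $\mathrm{poly}(N)$-size procedure train on uncertain priors. Suppose it outputs a circuit for features $g_1,\dots,g_d$ with values in $[-1,1]$. For every factor $e$,

$$
\mathbb E\sum_{i=1}^d\operatorname{Var}_{v}\Big(\mathbb E_x\big[g_i(x)\mid v^{(e)}=v\big]\Big)=N^{-\omega(1)},
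$$

where the outer expectation is over the secret and the training run.

The proofs of Theorem 4.2 and this corollary are in Appendix C.

## 5 Breaking Through Learning Plateaus

### 5.1 Warm-up, mixed training and extra losses

We describe each remedy by the data it supplies, and allow any use of that data.

- *Warm-up* gives separate access to $D_{\rm fix}$ and $D_{\rm rnd}$.
- *Mixed training* draws prompts from a fixed mixture of the two, with positive weight on $D_{\rm rnd}$, and does not mark their source.
- The *context loss* reveals each training prompt's hidden factor.
- The *weights loss* reveals the factor values of training inputs.

**Theorem 5.1.** Under Assumption 3.4, in either regime, the outcomes on test prompts from $D_{\rm rnd}$ are as follows.

| Training data | $F=1$ | $F\ge2$ |
|---|---|---|
| $D_{\rm rnd}$ | plateau | plateau |
| Mixed training | plateau | plateau |
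| $D_{\rm rnd}$ with context loss | plateau | plateau |
| Warm-up | solved | plateau |
| Warm-up with context loss | solved | solved |
| $D_{\rm rnd}$ with weights loss | solved | solved |

"Plateau" means that every $\mathrm{poly}(N)$-size procedure has accuracy at most $1/q+N^{-\omega(1)}$. "Solved" means that a $\mathrm{poly}(N)$-time algorithm finds the Bayes-optimal predictor with probability $1-o(1)$.

The gap between the two extra losses agrees with the experiments of Fu et al. The benefit they observed from mixing, however, cannot hold for all tasks.

### 5.2 Further Exploration: the worst possible plateau

Let $F=1$, $q=2$ and $H_\infty=-\log_2\max_m\mathbb P(m)$. A *generic* algorithm uses group elements only by multiplying them, raising them to known powers and testing equality (Shoup, 1997; Maurer, 2005). Its other computation is unrestricted.

**Theorem 5.2.**

1. For any such task, suppose a polynomial-time learner recovers the class function from $N$ labeled examples with probability at least $1/2$. Then in-context accuracy $1-\zeta$ is attainable, with probability $1-\zeta$, in time
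$$2^{H_\infty\lceil N/(L+1)\rceil}\,\mathrm{poly}(N,L,1/\zeta).$$
2. For every large $N$ divisible by $4$, there is a noiseless task over a prime-order group with a generic supervised learner as in part 1. On its prompts, every generic algorithm that handles at most $T$ group elements has accuracy at most
$$\tfrac12+3T^2\,2^{-H_\infty N/(4(L+1))}.$$

The proof is in Appendix D.

## 6 Discussion

**Q1: Why can one bit matter so much?** A class-1 hint gives an equation of degree $D$ in $\sigma$, which fails with probability at most $\beta$. Linearization needs roughly $n^D$ equations, and all of them are usually correct.

After a possible swap, two hints with different labels say only that one of two equations holds. Multiplying them gives degree $2D$, so linearization needs roughly $n^{2D}$ equations. Since $n^{-2D}\ll\beta\ll n^{-D}$, many of those are wrong. Theorem 4.1 shows that any efficient way around this obstacle would break LPN.

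**Q2: Is the plateau caused by a lack of information?** No. There are only $2^n$ secrets. By Hoeffding's inequality and a union bound, exhaustive search on $O(n/\zeta^2)$ prompts finds a predictor within $\zeta$ of optimal.

**Q3: Could the prompts be longer?** The exponent $1-\varepsilon$ cannot be raised to $1$. If $L\ge N$, run Proposition 3.3 on one prompt for each of the $Fq!$ possible pairs $(e,m)$, then choose among the results on fresh prompts.

## 7 Conclusion

Under low-noise LPN, efficient supervised learning does not imply efficient in-context learning. Any fixed positive uncertainty about the hidden factor or label permutation can create a superpolynomial plateau. On our tasks, no polynomial increase in model size or training time removes it, whereas supervision of the factor values does.

## 8 Limitation

The tasks are constructed, their input distribution depends on the secret, and their exponents are large. They do not show that the plateau measured on Shapes3D has a cryptographic cause.

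Our supervised learner uses linear algebra. Specially designed networks can emulate general learning algorithms by SGD (Abbe et al., 2021), but we prove no such result for a standard Transformer. For long prompts, LPN gives only a quasi-polynomial lower bound. The matching exponential bound holds for generic algorithms.

## Appendix A: Proof of Proposition 3.3

The number of hints known to have class 1 is binomial with mean $N\gamma/q=2R$. With probability $1-o(1)$, there are at least $R$. Keep the first $R$. Each has zero residual with probability at most $\beta$, and

$$R\beta=2(1+1/n)^D(2^{80}/n)^K=o(1).$$

Condition on all residuals being nonzero. They are then independent and uniform among nonzero vectors.

For a hint $(A,b)$ with rows $A_i$, define

$$p(z)=\prod_{i=1}^D\big(1+b_i+\langle A_i,z\rangle\big).$$

Then $p(\sigma)=0$. The functions $\mathbb F_2^n\to\mathbb F_2$ of degree at most $D$ form a space of dimension at most $(n+1)^D$. By Gaussian elimination, find a linear functional $\Lambda$ on this space with $\Lambda(1)=1$ and $\Lambda(p)=0$ for all $R$ hints. Evaluation at $\sigma$ is one solution.

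Fix any other functional with $\Lambda(1)=1$. It is nonzero on some nonconstant monomial in the coordinates of $z+\sigma$. By repeating a variable, write this monomial as a product of exactly $D$ coordinates. It follows that

$$(A_1,\dots,A_D)\longmapsto\Lambda\Big(\prod_i\langle A_i,z+\sigma\rangle\Big)$$

is a nonzero multilinear form. Fixing its arguments one at a time shows that it is nonzero on a uniform input with probability at least $2^{-D}$.

Independently of $A$, the residual is all ones with probability at least $2^{-D}$. In that event, $p$ is the displayed product. Each hint therefore eliminates $\Lambda$ with probability at least $4^{-D}$. The probability that any wrong functional survives is at most

$$2^{(n+1)^D}\exp(-4^{-D}R)=2^{(n+1)^D}e^{-2(n+1)^D}=o(1).$$

We output $\sigma_i=\Lambda(z_i)$.

Given $\sigma$, the majority votes reveal all factor values. Conditional on these values and the labels, the inputs say nothing further about $(e,m)$. The Bayes rule thus needs only a posterior on at most $Fq!$ pairs.

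Two distinct pairs agree on a random example with probability at most $1-1/q$. A union bound gives the stated accuracy. For $F=1$ and $q=2$, one example determines $m$. ∎

## Appendix B: Construction analysis and proof of Theorem 4.1

### B.1 Proof Sketch

The simulator must produce a prompt without learning its anchor. It first applies a random invertible affine map to LPN samples. The unknown LPN errors then become hint residuals with exactly the right joint law.

It next draws a table listing, for every possible value of these residuals, suitable factor values for the whole prompt. Finally, it builds bodies that encode the entry selected by the actual residuals, although it cannot tell which entry that is.

### B.2 Useful lemmas

Let $j\le K$, and regard $a\in\mathbb F_2^{Dj}$ as $j$ blocks $a_l\in\mathbb F_2^D$. Let $(G_\xi)_{\xi\in\Xi}$ be pairwise disjoint, possibly empty subsets of $[j]$, with $|\Xi|\ge2$. Define

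$$z_\xi(a)=\#\{l\in G_\xi:a_l=0\},\qquad W(a)=\min_{\xi\in\Xi}z_\xi(a).$$

Write $|h|$ for Hamming weight and $\mathbf 1$ for the all-ones block.

**Lemma B.1.** For every $c\in\mathbb F_2^{Dj}$, there is an invertible matrix $B_c$ such that

$$W(c+B_ch)\le W(c)+\frac{|h|}{56K}\qquad\text{for all }h\in\mathbb F_2^{Dj}.$$

*Proof.* Choose $u_1,\dots,u_K\in\mathbb F_2^{40K}$ so that every nonempty subset sum has weight at least $16K$. Such vectors exist: for uniform choices, Hoeffding's inequality and a union bound give failure probability at most $2^Ke^{-0.8K}<1$.

Let $\xi_0$ attain $W(c)$, and choose $\xi_1\ne\xi_0$. If $c_l\ne0$, take an invertible matrix $M_l$ with $M_l\mathbf 1=c_l$. If $c_l=0$, take $M_l=I$. Let $h_{l,1}$ be the first bit of $h_l$, and set

$$
u(h)=\sum_{l\in G_{\xi_0}}h_{l,1}u_l,\qquad
(B_ch)_l=\begin{cases}h_l+u(h),&l\in G_{\xi_1}\text{ and }c_l=0,\\ M_lh_l,&\text{otherwise.}\end{cases}
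$$

This linear map is invertible. Its output blocks in $G_{\xi_0}$ determine $u(h)$, after which every block of $h$ can be recovered.

Put $a=c+B_ch$, and suppose $r=W(a)-W(c)\ge1$. Whenever $c_l\ne0$, we have $a_l=0$ exactly when $h_l=\mathbf 1$.

Since $z_{\xi_0}(a)\ge z_{\xi_0}(c)+r$, at least $r$ blocks in $G_{\xi_0}$ satisfy $c_l\ne0$ and $a_l=0$. They contribute at least $40Kr$ to $|h|$. They also make $u(h)$ a nonempty subset sum, so $|u(h)|\ge16K$.

Since $z_{\xi_1}(a)\ge W(a)\ge r$, at least $r$ blocks in $G_{\xi_1}$ satisfy $a_l=0$. Each has $h_l=\mathbf 1$ or $h_l=u(h)$. They contribute at least $16Kr$ more, so $|h|\ge56Kr$. ∎

**Lemma B.2.** Fix $\pi_*>0$, and let $\mu$ be a probability law on $\mathbb F_2^{Dj}$ satisfying

$$\pi_*2^{-K}\beta^{W(a)}\le2^{Dj}\mu(a)\le2^K\beta^{W(a)}\qquad\text{for all }a.\tag{1}$$

For large $n$, there is a probability law $\nu$ with the following property. If $c\sim\nu$ and $h\sim\mathrm{Ber}(\eta)^{Dj}$ are independent, then $c+B_ch$ has law exactly $\mu$.

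*Proof.* The transition matrix from $c$ to $c+B_ch$ is

$$Q=(1-\eta)^{Dj}(I+U),$$

where $U(c,c)=0$ and $U(c,c+B_ch)=(\eta/(1-\eta))^{|h|}$ for $h\ne0$.

For $a=c+B_ch$, inequality (1) and Lemma B.1 give

$$\frac{\mu(c)}{\mu(a)}\le\frac{4^K}{\pi_*}\,\beta^{-|h|/(56K)}=\frac{4^K}{\pi_*}\,n^{41|h|/56}.$$

Also $\eta/(1-\eta)\le2n^{-42/56}$. Hence, for $h\ne0$ and large $n$,

$$\frac{\mu(c)U(c,a)}{\mu(a)}\le\frac{4^K}{\pi_*}\big(2n^{-1/56}\big)^{|h|}\le\frac{2\cdot4^K}{\pi_*}\,n^{-1/56}.$$

There are at most $2^k\le n^{1/62}$ values of $c$, and $4^K=n^{o(1)}$. Summing over $c$ shows that $\mu U\le\mu/2$ entrywise for large $n$. Because $U$ is nonnegative,

$$0\le\mu U^{i+1}\le\tfrac12\,\mu U^i\qquad\text{for every }i\ge0.$$

Therefore the alternating series

$$\nu=(1-\eta)^{-Dj}\sum_{i\ge0}(-1)^i\mu U^i\tag{2}$$

converges to a nonnegative vector. It satisfies $\nu Q=\mu$. Since $Q$ is stochastic, $\nu$ has total mass one. ∎

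**Lemma B.3.** For large $n$, omitting the conditioning in Definition 3.2 changes the law of a view by at most $e^{-n/8}$ in total variation.

*Proof.* In one array, the chosen cell receives noise with probability at most $k\eta$. Any other cell ends with residual zero with probability at most $k\eta/(2^k-1)$. The array thus fails to vote for $v$ with probability at most $3qk\eta\le1/4$. By Hoeffding's inequality, the majority fails with probability at most $e^{-n/8}$. ∎

### B.3 Construction of the simulator

Call a prompt *ideal* if this conditioning is omitted. Let $\Xi$ be the support of the anchor, and let $\pi_*$ be its smallest positive probability.

**Step 1: labels and hint locations.** Draw $L+1$ independent uniform labels. Mark each view as having a hint independently with probability $\gamma$. In a true prompt, these choices have the same law and are independent of $(e,m)$.

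If there are more than $K$ hints, stop with an arbitrary output. Otherwise, number the hints $1,\dots,j$. All laws below are conditional on these choices.

**Step 2: hints.** For $\xi=(e,y)\in\Xi$, let $G_\xi$ contain the hints of factor $e$ in examples labeled $y$. These sets are disjoint. Let $\mu$ be the joint law of the hint residuals in an ideal prompt.

We check (1). Given $(e,m)$ with anchor $\xi$, the residuals are independent. Their densities relative to the uniform law are as follows.

- A hint in $G_\xi$ has density $\psi(r)=\beta^{\mathbf 1[r=0]}/Z$, where $Z=1-(1-\beta)2^{-D}\in[1/2,1]$.
- Any other hint of factor $e$ has density $1$.
- A hint of another factor has density $1-1/q+\psi(r)/q\in[1/2,2]$.

The joint density therefore lies between $2^{-K}\beta^{z_\xi(a)}$ and $2^K\beta^{z_\xi(a)}$. Averaging over the anchor gives (1).

Draw $c\sim\nu$ from Lemma B.2. Read $Dj$ equations $(A_0,b_0)$, and form

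$$(A,b)=(B_cA_0,\;B_cb_0+c).$$

Output its $j$ blocks as the hints.

**Step 3: a table of factor values.** For every $a'\in\mathbb F_2^{Dj}$, independently draw a list $V(a')$ of all $F(L+1)$ factor values. Use their conditional law in an ideal prompt whose hint residuals equal $a'$.

**Step 4: bodies.** Construct each array of each view with fresh randomness.

1. Assign the vectors $a'\in\mathbb F_2^{Dj}$ to distinct cells uniformly, subject to putting $a'$ in the row that $V(a')$ specifies for this view. Each row has $2^k\ge2^{Dj}$ cells, so this is possible.
2. In the cell assigned to $a'$, put $(SA,\,S(b+a'))$, where $S$ is a fresh uniform $k\times Dj$ matrix of full column rank.
3. In every other cell, put $(0,r)$, with a fresh uniform nonzero $r\in\mathbb F_2^k$.
4. To every cell, add a system of $k$ newly read equations.

When $j=0$, there is one vector $a'$, and its cell starts with the zero system.

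### B.4 Performance analysis

**LPN input.** Write $b_0=A_0\sigma+h$. The hints have residual $a=c+B_ch$, whose law is $\mu$ by Lemma B.2. Because $B_c$ is invertible, $A$ is uniform and independent of $(c,h)$. The table is independent of $a$, so $(a,V(a))$ has the correct joint law of hint residuals and factor values.

Condition on $a$ and the table. Before the last addition, the cell assigned to $a'$ has residual $S(a+a')$. This is zero if $a'=a$, and uniform nonzero otherwise. Each array therefore has exactly one zero residual, in a uniform cell of the row specified by $V(a)$. Its other residuals are independent and uniform nonzero. Different arrays are conditionally independent.

The last addition flips each residual bit independently with probability $\eta$. It also makes every body coefficient matrix uniform and independent of all residuals and all other coefficient matrices. The output is thus exactly an ideal prompt.

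**Uniform input.** The hints are an invertible affine image of uniform equations, so they are uniform. Each body cell is masked by fresh uniform equations. The output is exactly a noise prompt.

**Size.** The spaces in Steps 2 and 3 have at most $n$ points. The vectors $u_l$ can be built into the circuit, and (2) converges geometrically. To sample $V(a')$, first sample $(e,m)$ by Bayes' rule from the densities above, then sample the conditionally independent factor values. A circuit of size $\mathrm{poly}(n,L)$ can perform all sampling with total variation error at most $2^{-n}$.

**Error.** Lemma B.3 and finite precision contribute at most $F(L+1)e^{-n/8}+2^{-n}\le e^{-n/9}$. For short prompts, Step 1 never stops.

For long prompts, put $\tau=\lceil2/\varepsilon\rceil$, so that $N=2qR^{\tau+1}$. Since $1/(\tau+1)<\varepsilon/2$, for large $n$,

$$\gamma F(L+1)\le4FqR\,N^{-\varepsilon}\le4Fq\,N^{1/(\tau+1)-\varepsilon}\le N^{-\varepsilon/2}.$$

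Step 1 therefore stops with probability at most $(\gamma F(L+1))^{K+1}\le N^{-\varepsilon K/2}$. This last quantity exceeds $e^{-n/9}$ for large $n$, which gives the stated $\delta$. ∎

## Appendix C: Proofs of the consequences

**Proof of Theorem 4.2.** Given challenge equations, use Theorem 4.1 to generate all $O(T)$ training prompts and the test prompt, with fresh equations for each. Run the procedure, and accept if it predicts the last label correctly.

On noise prompts, that label is independent of everything the procedure sees. If its true accuracy is $1/q+\Delta$, our distinguisher therefore has advantage at least $\Delta-O(T\delta)$. Its size is $T\,\mathrm{poly}(n,L)$.

For long prompts, this size is $n^{O(\log n)}$. Assumption 3.4 bounds the advantage by $T^{-2}$. Since $T\delta=2T^{-3/2}$, we obtain $\Delta\le1/T$ for large $n$.

For short prompts, the size is at most $t$ if $C_0$ is large enough. Hence $\Delta\le1/t+O(Te^{-n/9})\le1/T$. ∎

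**Proof of Corollary 4.3.** The same reduction shows that, under Assumption 3.4, every $\mathrm{poly}(N)$-size circuit distinguishes prompts of uncertain priors from noise prompts with advantage $N^{-\omega(1)}$.

After training, draw a fresh prompt with hidden factor $e$ and uniform $m$. This prior is uncertain. Choose $i$ uniformly from $[d]$, and use the first two examples to compute

$$\big(q\,\mathbf 1[y=y']-1\big)\,g_i(x)g_i(x').$$

Given $i$, the secret and the features, its mean is the $i$-th variance in the statement. On noise prompts, its mean is zero. It is bounded by $q$, so it can be rescaled into an acceptance probability. Its expectation is therefore $N^{-\omega(1)}$. Multiplying by $d\le\mathrm{poly}(N)$ finishes the proof. ∎

**Proof of Theorem 5.1.** The prior $D_{\rm rnd}$ and the mixed prior are uncertain. So is $D_{\rm fix}$ when $F\ge2$. Data with the context loss can be generated from the $F$ priors that fix $e$ and draw $m$ uniformly, each of which is uncertain. Theorem 4.2 gives every "plateau" entry.

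In each remaining entry, the data reveal the value of a specified factor for every example in the warm-up or supervised stream. Proposition 3.3 applies. ∎

## Appendix D: Proof of Theorem 5.2

**Upper bound.** Let $r=\lceil N/(L+1)\rceil$. Draw $r$ prompts, decode their labels as if all used the most likely map, and run the supervised learner within its time limit. The guess is correct with probability $2^{-H_\infty r}$, independently of the inputs. After $O(2^{H_\infty r}\log(2/\zeta))$ trials, some candidate is the class function with probability at least $1-\zeta/2$.

Each candidate defines a predictor. It copies the first context label if it puts that example and the query in the same class, and otherwise outputs the other label. The true class function makes no errors. Choose the best candidate on $O(\zeta^{-2}\log(2M/\zeta))$ fresh prompts, where $M$ is the number of candidates. Hoeffding's inequality and a union bound give the claim.

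**The task.** Let $d=N/4$, and let $g$ generate a group of prime order $p\in[2^d,2^{d+1}]$. The secret is a uniform polynomial $f\in\mathbb F_p[t]$ of degree less than $d$. For uniform $t$, a class-1 input is $(t,g^{f(t)})$. A class-2 input is $(t,g^w)$, with $w$ uniform outside $\{f(t)\}$.

Among $N$ labeled examples, there are $d$ class-1 examples with distinct $t$, with probability $1-o(1)$. Lagrange interpolation in the exponent then computes $g^{f(t)}$ for every $t$, which gives the exact class function.

**Lower bound.** Make the class-2 exponents fully uniform, at total variation cost at most $T/p$. The values of $t$ are distinct except with probability at most $T^2/(2p)$. Condition on this event.

Run the algorithm symbolically. Represent each received exponent by its own variable, and each computed exponent by an affine form in these variables. Report equality only for identical forms. This execution is independent of $f$, the class-2 exponents and the label maps. Its prediction is correct with probability $1/2$.

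The real execution agrees with it unless two distinct forms take the same value. Fix the symbolic execution and all labels, and consider one nonzero difference of forms. If it is constant, it cannot vanish. Otherwise, condition on the maps. If the difference involves a class-2 example, or involves at most $d$ examples, its value is uniform in $\mathbb F_p$.

The only remaining case involves more than $d$ examples, all of class 1. These lie in at least $d/(L+1)$ prompts, and each of those prompts must have one specified map. This has probability at most $2^{-H_\infty d/(L+1)}$.

A union bound over at most $T^2/2$ differences, together with the two earlier errors, bounds the advantage by

$$T^2\big(2^{-H_\infty d/(L+1)}+2/p\big)\le3T^2\,2^{-H_\infty N/(4(L+1))},$$

where we used $H_\infty\le1$ and $p\ge2^d$. ∎
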